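# Two Regularizers Are Faster Than One in Gradient Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lim, Park and Choi obtained several gradient temporal-difference (GTD) algorithms by adding quadratic regularizers to a single Lagrangian. The versions with one regularizer are unbiased, whereas those with two are biased until one regularizer is switched off. This paper asks whether a second regularizer can raise the convergence rate without causing any bias. We determine the optimal rate (a) with one convex regularizer and (b) with an unbiased pair, when the smallest singular value $\omega_1$ of the TD matrix is much smaller than the next one. The answers are asymptotically $\sqrt3\,\omega_1$ and $c_q\omega_1$, where $q\ge2$ is the number of features and $c_q$ is explicit, with $c_2=\sqrt3$, $c_3=2$ and $c_q\uparrow3\pi/4$. In this limit, the second regularizer therefore helps exactly when $q\ge3$. Finally, the rates are compared with those of existing algorithms for long horizons.

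**Index Terms:** Reinforcement learning, temporal-difference learning, saddle-point problem, regularization, convergence rate, Chebyshev polynomials

## I. Introduction

GTD algorithms [1] evaluate a policy from off-policy data with linear features. Their mean behavior is the primal-dual gradient dynamics (PDGD) of a convex-concave function [2]. Lee et al. [3] used this description as a design tool: GTD2 regularizes the multiplier, GTD3 regularizes the value parameter, and GTD4 and GTD5 regularize both. The last two were the fastest in their experiments. However, their saddle points differ from the TD solution, so one weight has to be driven to zero.

This suggests that speed gained from a second regularizer must be paid for with bias. We examine that suggestion by optimizing over all convex quadratic regularizers. The contributions are the following.

1. *One regularizer:* If the two smallest singular values satisfy $\omega_2\ge(3+2\sqrt2)\omega_1$, we find the optimal rate in closed form, in every dimension. It is asymptotic to $\sqrt3\,\omega_1$ (Theorem 1).

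2. *Two regularizers:* This is the main result. As $\omega_1/\omega_2\to0$, the optimal unbiased rate is asymptotic to $c_q\omega_1$, where
$$c_q:=\frac{q+1}{2}\cdot\frac{\sin\frac{3\pi}{2q+2}}{\cos\frac{\pi}{2q+2}}.\tag{1}$$
A relative bias $\varepsilon$ improves this by a factor of at most $1/(1-\varepsilon)$ (Theorem 2).

3. *Comparative analysis:* In on-policy problems with a constant feature and discount factor tending to one, the best unbiased pair is $c_q$ times as fast as TD(0). Diminishing weights do not change the step-size threshold for an $O(1/k)$ mean-square error (Section VII).

Earlier analyses of PDGD bound its rate for a given objective, or in the worst case over a class of objectives [4], [5]. Regularized GTD methods [3], [6], [7] fix the form of the regularizers and tune a scalar. With one regularizer, our problem is that of optimally damping a linear oscillator. Freitas and Lancaster [8], the closest earlier work, studied its spectral abscissa, and we claim no novelty for the case $q=2$ of Theorem 1. Other damping criteria are treated in [9], [10]. These works involve a single damping matrix. To our knowledge, the problem with two regularizers and a bias constraint has not been posed.

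Our proof uses the classical subharmonicity of spectra [11] and is inspired by the theory of comb functions [12]. The optimum has a root of high multiplicity, a phenomenon familiar from polynomial root optimization [13].

## II. Preliminaries

### A. Markov decision process

Consider a finite Markov decision process with discount factor $\gamma\in(0,1)$. The target policy has transition matrix $P^\pi$ and expected reward vector $R^\pi$. The behavior policy $\beta$ supplies a positive state distribution, which forms the diagonal matrix $D^\beta$. The feature matrix $\Phi$ has rows $\phi(s)^T$ and full column rank $q\ge2$. Set
$$A:=\Phi^TD^\beta(I-\gamma P^\pi)\Phi,\qquad b:=\Phi^TD^\beta R^\pi,\qquad C:=\Phi^TD^\beta\Phi .$$

**Assumption 1.** $A$ is nonsingular.

The TD solution is $\theta^*=A^{-1}b$, and the singular values of $A$ are $0<\omega_1\le\dots\le\omega_q$. Unmarked norms are Euclidean or spectral.

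### B. Subharmonic functions

We use three standard facts.

**Lemma 1** ([11]).

1. A continuous function that is subharmonic outside a finite set is subharmonic.
2. Let a bounded subharmonic function on a domain whose boundary contains a segment have boundary limits at most $c$, except at finitely many points. Then it is at most $c$.
3. Let a bounded subharmonic function on the upper half-plane have boundary limits except at finitely many points. Then it is at most the Poisson integral of these limits.

For a nonconstant rational function $M$, define a measure $\nu$ on $E:=M^{-1}([0,\infty])$ by
$$\int g\,d\nu:=\int_0^\pi\sum_{z:\,M(z)=\tan^2(t/2)}g(z)\,dt.\tag{2}$$
Solutions are always counted with multiplicity on the Riemann sphere. Note that $\nu$ has no atoms.

**Lemma 2.** Let $U$ be bounded on the sphere, continuous outside a finite subset of $E$, and subharmonic outside $E$. Then
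$$\pi\sum_{z:\,M(z)=-1}U(z)\le\int U\,d\nu .$$

*Proof.* For $\operatorname{Im}\tau>0$, let $V(\tau)$ be the sum of $U$ over the solutions of $M(z)=\tau^2$. These solutions avoid $E$. They depend continuously on $\tau$, and locally holomorphically outside a finite set. Thus $V$ is bounded and subharmonic by Lemma 1(1). Apply Lemma 1(3) at $\tau=i$, where the Poisson measure is the law of $\tan(t/2)$ for $t$ uniform on $(-\pi,\pi)$. ∎

## III. Review of Regularized GTD

For symmetric matrices $H,Q\succeq0$, consider
$$L(\theta,\lambda)=\tfrac12\theta^TH\theta+\lambda^T(b-A\theta)-\tfrac12\lambda^TQ\lambda .$$
The Lagrangians of GTD2, GTD3, GTD4 and GTD5 correspond to $(H,Q)=(0,C)$, $(C,0)$, $(\sigma C,C)$ and $(\sigma I,C)$. The algorithm listings of [3] place the weight $\sigma$ on $Q$ instead, which is also covered. The PDGD is
$$\frac{d}{dt}\begin{bmatrix}\theta\\ \lambda\end{bmatrix}=-W\begin{bmatrix}\theta\\ \lambda\end{bmatrix}+\begin{bmatrix}0\\ b\end{bmatrix},\qquad W:=\begin{bmatrix}H&-A^T\\ A&Q\end{bmatrix}.$$
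Eliminating $\lambda$ shows that its unique equilibrium has $\theta=S\theta^*$, where
$$S:=(I+A^{-1}QA^{-T}H)^{-1}.$$
This inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues. Define
$$\operatorname{rate}(H,Q):=\min\{\operatorname{Re}z:\det(zI-W)=0\},\qquad \operatorname{bias}(H,Q):=\|I-S\|.$$
The bias is the largest relative error of the limit over all reward functions. It vanishes exactly when $QA^{-T}H=0$, and this does not require $H=0$ or $Q=0$.

**Problem 1.** For $0\le\varepsilon<1$, determine
$$\Lambda_1(A):=\sup\{\operatorname{rate}(H,Q):H,Q\succeq0,\ H=0\text{ or }Q=0\},$$
$$\Lambda_2(A,\varepsilon):=\sup\{\operatorname{rate}(H,Q):H,Q\succeq0,\ \operatorname{bias}(H,Q)\le\varepsilon\}.$$

Separate orthogonal changes of the variables $\theta$ and $\lambda$ preserve the rate and the bias, so we may take $A=\operatorname{diag}(\omega_j)$. Multiplying $(A,H,Q)$ by a positive number multiplies the rate by that number and preserves the bias.

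If $H$ and $Q$ are also diagonal and the pair is unbiased, the first $2\times2$ block of $W$ has determinant $\omega_1^2$, and the rate is at most $\omega_1$. A faster design must therefore couple the modes. We will study such designs through $W^{-1}$.

**Proposition 1.** There are symmetric $B_1,B_2\succeq0$ such that
$$W^{-1}=\begin{bmatrix}B_1&G\\-G^T&B_2\end{bmatrix},\qquad G=SA^{-1},\qquad B_1G^{-T}B_2=A^{-1}-G.\tag{3}$$
Conversely, let $B_1,B_2\succeq0$ satisfy $B_1A^TB_2=0$. Then $H=A^TB_2A$ and $Q=AB_1A^T$ form an unbiased pair, and (3) holds with $G=A^{-1}$.

*Proof.* The matrix $\operatorname{diag}(I,-I)W$ is symmetric, which gives the block form. The identity $W^{-1}+W^{-T}=W^{-1}(W+W^T)W^{-T}$ gives $B_i\succeq0$. The equilibrium has $\theta=Gb$ for every $b$, so $G=SA^{-1}$.

The first block column of $W^{-1}W=I$ reads $B_1H+GA=I$ and $G^TH=B_2A$. Eliminating $H$ gives the last identity. The converse follows by multiplying the two block matrices. ∎

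## IV. One Regularizer

We first find the rate that a pair of regularizers has to beat.

**Theorem 1.** If $\omega_2\ge(3+2\sqrt2)\omega_1$, then $\Lambda_1(A)$ is attained and equals the smallest positive root $r$ of
$$3r^4-(\omega_1^2+\omega_2^2)r^2+3\omega_1^2\omega_2^2=0.\tag{4}$$
In particular, $\Lambda_1(A)/\omega_1\to\sqrt3$ as $\omega_1/\omega_2\to0$.

*Proof.* The hypothesis makes the roots of (4) real. The sum and product of its two roots in $r^2$ give
$$\omega_1^2\le r^2\le\omega_1\omega_2<\omega_2^2/3.$$
Put $K=\operatorname{diag}(\omega_j^2)$. When $Q=0$, the eigenvalues of $W$ are the roots of $\det(z^2I-zH+K)$. When $H=0$, the same holds with $Q$ in place of $H$, so we treat only $Q=0$.

*Upper bound.* Suppose that every root has modulus greater than $r$. By continuity from $z=0$, we have $z^2I-zH+K\succ0$ on $[-r,r]$.

Replace $I$ by $I_t=\operatorname{diag}(1+t,1,\dots,1)$. The product of the roots becomes $\det K/(1+t)$, which tends to zero. Hence, for some $t>0$, there is a root $z=re^{i\varphi}$. It is not real, because $I_t\succeq I$ preserves positive definiteness at $\pm r$.

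Choose $u\neq0$ with $Hu=(zI_t+K/z)u$, scaled so that the numbers $\omega_j^2|u_j|^2/r$ sum to one. Let $N$ be the random variable that equals $r^2(I_t)_{jj}/\omega_j^2$ with these probabilities. The number
$$u^*Hu=e^{i\varphi}\,\mathbb EN+e^{-i\varphi}$$
is real. Therefore $\mathbb EN=1$ and $u^*Hu=2\cos\varphi$.

Since $0\preceq H\prec Z:=rI_t+K/r$, we have $HZ^{-1}H\preceq H$. Evaluating this at $u$ yields
$$2\cos\varphi\ge\mathbb E\frac{|e^{i\varphi}N+e^{-i\varphi}|^2}{1+N}=2-4\sin^2\!\varphi\;\mathbb E\frac{N}{1+N}.$$
Thus $\mathbb E[N/(1+N)]\ge1/(2+2\cos\varphi)>1/4$, or equivalently $\mathbb E[1/(1+N)]<3/4$.

Put $a_j=r^2/\omega_j^2$. The variable $N$ takes no value in $(a_2,a_1)$, so
$$0\le\mathbb E\frac{(N-a_1)(N-a_2)}{1+N}<-(a_1+a_2)+\tfrac34(1+a_1)(1+a_2).$$
The right side is zero by (4), a contradiction.

*Attainment.* Put $\tau=\omega_1^2\omega_2^2/r^3\ge r$. By (4),
$$(z-r)^3(z-\tau)=(z^2+\omega_1^2)(z^2+\omega_2^2)-(3r+\tau)z(z^2+\mu),$$
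where $\mu=r^2(r+3\tau)/(3r+\tau)\in[r^2,3r^2]\subset[\omega_1^2,\omega_2^2]$. Hence there is $h\in\mathbb R^2$ with
$$(3r+\tau)(z^2+\mu)=h_1^2(z^2+\omega_2^2)+h_2^2(z^2+\omega_1^2).$$
For $H=\operatorname{diag}(hh^T,2\omega_3,\dots,2\omega_q)$, the characteristic polynomial is $(z-r)^3(z-\tau)\prod_{j\ge3}(z-\omega_j)^2$. The rate is therefore $r$. ∎

## V. An Extremal Eigenvalue Problem

The rate is at least one exactly when the spectrum of $W^{-1}$ lies in
$$\mathbb D:=\{y:|y-\tfrac12|\le\tfrac12\}.$$
When $\omega_1/\omega_2$ is small, the block $G$ in (3) is close to rank one. This leads to the following problem. Throughout this section, $n=q+1\ge3$, so that (1) reads
$$c_q=\frac{n\,(\cos\frac\pi n-\cos\frac{2\pi}n)}{2\sin\frac\pi n}.$$

**Problem 2.** Maximize $a>0$ over real matrices
$$T=\begin{bmatrix}B_1&a\,vu^T\\-a\,uv^T&B_2\end{bmatrix}$$
of order at most $n$ with spectrum in $\mathbb D$. Here $u,v$ are unit vectors, and $B_1,B_2\succeq0$ may have different orders.

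Put $m_1(y)=v^T(yI-B_1)^{-1}v$, $m_2(y)=u^T(yI-B_2)^{-1}u$ and $M=a^2m_1m_2$. A Schur complement gives
$$\det(yI-T)=\det(yI-B_1)\det(yI-B_2)\,(1+M(y)).\tag{5}$$

### A. Upper bound

We will apply Lemma 2 to the following function.

**Lemma 3.** Let $0\le x_1<x_2<x_3<1$, $p(z)=\prod_j(z-x_j)$ and $\kappa_j=\sqrt{1-x_j^2}/p'(x_j)$. There is a bounded function $U$ on the sphere, continuous except at the $x_j$, such that:

1. $U(x)=\pi\sum_j\kappa_j\mathbf 1_{\{x\ge x_j\}}$ on $[-1,1]$, and $U(\infty)=\sum_j\kappa_j\arccos x_j$;
2. $U\le0$ on the extended real line outside $[x_1,1]$;
3. $U$ is subharmonic outside $[x_1,1]$;
4. $U(z)\ge U(\infty)$ whenever $\operatorname{Re}z<x_1$.

*Proof.* Write $z\notin[-1,1]$ as $(\zeta+1/\zeta)/2$ with $|\zeta|<1$. For $x=\cos s$, put
$$h_x(z)=s+2\operatorname{Re}\sum_{k\ge1}\frac{\sin ks}{k}\zeta^k .$$
This is the Poisson integral of $\pi\mathbf 1_{\{|\arg\zeta|\le s\}}$. Its boundary values are therefore $\pi$ on $(x,1]$ and $0$ on $[-1,x)$. The function $U=\sum_j\kappa_jh_{x_j}$ satisfies statement 1 and $U(\bar z)=U(z)$.

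Take the branch $\sqrt{z^2-1}\sim z$. The analytic function defining $h_x$ has $z$-derivative $-\sqrt{1-x^2}/((z-x)\sqrt{z^2-1})$. By partial fractions, $U=\operatorname{Re}F$ outside $[-1,1]$, where
$$F'(z)=\frac{\sqrt{z^2-1}}{p(z)}.$$

This derivative is positive on $(-\infty,-1)$ and on $(1,\infty)$. Thus $U(\infty)<U(x)<U(-1)=0$ for $x<-1$, and $U(x)<U(\infty)$ for $x>1$. This proves statement 2.

On the upper side of $(-1,x_1)$, the upward derivative of $U$ is $-\sqrt{1-x^2}/p(x)>0$. Hence $U$ vanishes on this segment and is nonnegative near it, so the sub-mean inequality holds there. The point $-1$ is covered by Lemma 1(1). This proves statement 3.

For $z=x_1+it$ with $t>0$,
$$\frac{\partial U}{\partial t}=\frac1t\operatorname{Re}\frac{\sqrt{z^2-1}}{(z-x_2)(z-x_3)}.$$
Let $\eta=\arg(z-1)\in(\pi/2,\pi)$. Since $x_1\ge0$, the numerator has argument in $[\eta/2,\pi/2]$. Each factor of the denominator has argument in $[\pi/2,\eta]$. The quotient thus has argument in $[-3\pi/2,-\pi/2]$, and $\partial U/\partial t\le0$.

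It follows that $U\ge U(\infty)$ on the line $\operatorname{Re}z=x_1$, apart from $x_1$. The same inequality holds on $[-1,x_1)$. Lemma 1(2), applied to $-U$ on the slit half-plane, proves statement 4. ∎

**Proposition 2.** Every feasible point of Problem 2 has $a\le c_q$.

*Proof.* *Step 1: Reductions.* Restrict $B_1$ and $B_2$ to the Krylov spaces generated by $v$ and $u$. Their direct sum is invariant under $T$, so feasibility is preserved. Every eigenvalue of $B_i$ is now a pole of $m_i$. Put $B=\operatorname{diag}(B_1,B_2)$ and $\bar y=\|B\|$.

We have $\operatorname{tr}T=\operatorname{tr}B$ and $\operatorname{tr}T^2=\operatorname{tr}B^2-2a^2$. Since $B\succeq0$, the second elementary symmetric function of the eigenvalues of $T$ is at least $a^2$. If $n=3$, this gives $a^2\le3=c_2^2$. Assume from now on that $n\ge4$.

Suppose that $\bar y\le1$ and $a>1$. Then $T-I/2$ is a perturbation, of norm at most $1/2$, of the normal matrix $T-B$, whose spectrum consists of $\pm ia$ and possibly $0$. By the Bauer–Fike theorem and continuity, $T-I/2$ has an eigenvalue within $1/2$ of $ia$. This contradicts feasibility. Since $c_q\ge1$, we may assume $\bar y>1$.

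*Step 2: A change of variable.* If $\operatorname{Im}y>0$, both $m_i(y)$ lie in the open lower half-plane, so $M(y)\notin[0,\infty]$. Thus $M^{-1}([0,\infty])$ lies on the extended real line.

Put $x_*=\cos(\pi/n)$ and
$$x=x_*+\frac{\ell}{y-1},\qquad \ell:=(1-x_*)(\bar y-1),\qquad x_0:=x_*-\ell .$$
This map sends $y=0,\infty,\bar y$ to $x_0,x_*,1$, and it sends $\mathbb D$ to $\{\operatorname{Re}x\le x_0\}\cup\{\infty\}$. Regard $M$ as a function of $x$, and define $E$ and $\nu$ by (2). By (5), the equation $M=-1$ has at most $n$ solutions, all in the image of $\mathbb D$.

The functions $m_i$ are negative and decreasing for $y<0$, and positive and decreasing for $y>\bar y$. Hence $M$ decreases strictly to $0$ on $[x_0,x_*]$, and increases strictly from $0$ to $\infty$ on $[x_*,1]$. In particular, $[x_0,1]\subset E$. On this interval,
$$\psi(x):=\frac{\nu([x,1])}{n}=\frac{\pi-2\operatorname{sgn}(x-x_*)\arctan\sqrt{M}}{n}.$$
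Using $M=a^2y^{-2}+O(y^{-3})$ as $y\to\infty$, we obtain
$$\psi(x_*)=\frac\pi n,\qquad\psi'(x_*)=-\frac{2a}{n\ell},\qquad\psi(x)<\frac{2\pi}n\ \text{ for }x>x_0.\tag{6}$$

*Step 3: Convexity.* We claim that
$$\Delta(x):=\sqrt{1-x^2}\,(\psi(x)-\arccos x)$$
is convex on $[\max(x_0,0),1]$. Take interior points $x_1<x_2<x_3$ and the function $U$ of Lemma 3. Since $U(\infty)\le0$, Lemmas 2 and 3 give
$$\pi n\,U(\infty)\le\pi\sum_{M(z)=-1}U(z)\le\int_{[x_1,1]}U\,d\nu=\pi n\sum_j\kappa_j\psi(x_j).$$
This says that $\sum_j\Delta(x_j)/p'(x_j)\ge0$. All second divided differences of the continuous function $\Delta$ are thus nonnegative, which proves the claim.

*Step 4: Conclusion.* Since $\Delta(x_*)=\Delta(1)=0$, convexity gives $\Delta\ge0$ on $[\max(x_0,0),x_*]$. If $x_0<0$, then $\psi(0)\ge\pi/2\ge2\pi/n$, contrary to (6). Therefore $x_0=\cos s$ with
$$\pi/n<s\le\psi(x_0)\le2\pi/n\le\pi/2.$$
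The tangent inequality at $x_*$ and (6) give
$$\Delta(x_0)\ge-\ell\,\Delta'(x_*)=\frac{2a}{n}\sin\frac\pi n-\ell .$$
Consequently,
$$\frac{2a}{n}\sin\frac\pi n\le\cos\frac\pi n-\cos s+\Big(\frac{2\pi}n-s\Big)\sin s\le\cos\frac\pi n-\cos\frac{2\pi}n.$$
The last step holds because the sine increases on $[s,2\pi/n]$. This is $a\le c_q$. ∎

### B. Chebyshev construction

Equality in the proof corresponds to $\psi(x)=\arccos x$, which suggests the following construction.

**Proposition 3.** There is a feasible $T^\circ$ of order $n$ with $a=c_q$ and characteristic polynomial $(y-1)^n$. Its diagonal blocks $B_1^\circ$ and $B_2^\circ$ have one-dimensional kernels, which are not orthogonal to $v$ and $u$, respectively.

*Proof.* Use the map $x(y)$ above with $\ell=\cos(\pi/n)-\cos(2\pi/n)$. Let $\mathsf T_n(\cos\varphi)=\cos n\varphi$, and define
$$M(y)=\frac{1+\mathsf T_n(x(y))}{1-\mathsf T_n(x(y))}.$$
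Let $y_j$ be the preimage of $\cos(j\pi/n)$. Then $y_1=\infty$ and
$$0=y_2<y_3<\dots<y_n<1<y_0.$$
The poles of $M$ are the $y_j$ with $j$ even, and its zeros are those with $j$ odd. They are double for $0<j<n$ and simple for $j=0,n$. Expanding $M=\cot^2(n\varphi/2)$ at $\varphi=\pi/n$ gives $M\sim c_q^2/y^2$ as $y\to\infty$.

Put $g(y)=\prod_{j=2}^{n-1}(y-y_j)^{(-1)^{j+1}}$. Then $M=c_q^2m_1m_2$, where
$$(m_1,m_2)=\Big(\frac{g}{y-y_0},\frac{g}{y-y_n}\Big)\ \text{ for even }n,\qquad (m_1,m_2)=\Big(g\,\frac{y-y_n}{y-y_0},\,g\Big)\ \text{ for odd }n.$$
Each $m_i$ behaves like $1/y$ at infinity. Its simple poles and zeros interlace, starting with a pole at $0$. Its residues are therefore positive and sum to one.

Let $B_i^\circ$ be the diagonal matrix of the poles of $m_i$, and let $v,u$ list the square roots of the residues. The two orders sum to $n$. Finally, $1+M=2/(1-\mathsf T_n(x(y)))$ has a zero of order $n$ at $y=1$, so (5) equals $(y-1)^n$. ∎

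Thus $c_q$ is the optimal value of Problem 2. In particular, it is nondecreasing in $q$.

## VI. Two Regularizers

We now transfer the solution of Problem 2 to GTD.

**Theorem 2.** Fix $q\ge2$ and $0\le\varepsilon<1$. Along any sequence of nonsingular $q\times q$ matrices $A$ with $\omega_1/\omega_2\to0$,
$$\lim\frac{\Lambda_2(A,0)}{\omega_1}=c_q,\qquad\limsup\frac{\Lambda_2(A,\varepsilon)}{\omega_1}\le\frac{c_q}{1-\varepsilon}.$$

*Proof.* *Upper bound.* Choose along the sequence any pairs with positive rate and bias at most $\varepsilon$. Rescale so that each rate is one. We must show that $\limsup(1-\varepsilon)/\omega_1\le c_q$.

The matrix $T=W^{-1}$ in (3) has spectrum in $\mathbb D$. Hence $\operatorname{tr}B_1+\operatorname{tr}B_2\le2q$. Together with
$$2\|G\|_F^2=\|B_1\|_F^2+\|B_2\|_F^2-\operatorname{tr}T^2,$$
this shows that $T$ is bounded.

The largest singular value of $G=SA^{-1}$ is at least $(1-\varepsilon)/\omega_1$, and the second largest is at most $(1+\varepsilon)/\omega_2$. Thus $A^{-1}$ is bounded, and that second singular value tends to zero. Along a subsequence realizing the upper limit,
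$$B_i\to\bar B_i,\qquad G\to a\,vu^T,\qquad a\ge\lim(1-\varepsilon)/\omega_1,$$
with unit vectors $u,v$. We may assume $a>0$.

The limit of $T$ has order $2q$. We show that the Krylov spaces $\mathcal K_1$ of $(\bar B_1,v)$ and $\mathcal K_2$ of $(\bar B_2,u)$ have total dimension at most $q+1$. Put $\Pi=I-uu^T$ and $k=\operatorname{rank}\Pi\bar B_2$. Since $\mathcal K_2\subset\operatorname{span}(u)+\operatorname{range}\bar B_2$, we have $\dim\mathcal K_2\le k+1$.

Fix a $k$-dimensional space $\mathcal Z$ on which $\Pi\bar B_2$ is injective. The spaces $G^{-T}B_2\mathcal Z$ eventually have dimension $k$. Along a further subsequence they converge to a $k$-dimensional space $\mathcal Y$. Each unit vector $\bar w\in\mathcal Y$ is a limit of unit vectors $w=G^{-T}B_2z$ with $z\in\mathcal Z$.

Now $\Pi B_2z=\Pi G^Tw\to0$, which forces $z\to0$. By (3),
$$G^Tw=B_2z\to0,\qquad B_1w=(A^{-1}-G)z\to0.$$
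Hence $v^T\bar w=0$ and $\bar B_1\bar w=0$. It follows that $\mathcal Y\perp\mathcal K_1$, so $\dim\mathcal K_1\le q-k$.

The limit of $T$, restricted to $\mathcal K_1\oplus\mathcal K_2$, is therefore feasible for Problem 2. Proposition 2 gives $a\le c_q$.

*Construction.* Rescale so that $\omega_1=1/c_q$. We build unbiased pairs whose rate tends to one.

In Proposition 3, rotate $v$ and $u$ to the first coordinate vectors. Let $B_i^\circ$ have order $k_i+1$, so that $k_1+k_2=q-1$. Its kernel vector has a nonzero first coordinate, so its trailing $k_i\times k_i$ block $N_i$ is positive definite. Since $B_i^\circ$ has rank $k_i$, there is a vector $f_i$ with
$$B_i^\circ=\begin{bmatrix}f_i^T\\ I\end{bmatrix}N_i\begin{bmatrix}f_i&I\end{bmatrix}.$$
Empty blocks are allowed.

Write $A^{-1}=\operatorname{diag}(c_q,\Gamma_1,\Gamma_2)$, where $\Gamma_i$ is diagonal of order $k_i$ and $\|\Gamma_i\|\le\delta:=1/\omega_2\to0$. Define
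$$X=-\frac{\Gamma_1f_1f_2^T}{c_q},\qquad F_1=\begin{bmatrix}f_1^T\\ I\\0\end{bmatrix},\qquad F_2=\begin{bmatrix}f_2^T\\ X\\ I\end{bmatrix},\qquad B_i=F_iN_iF_i^T.$$
Then $F_1^TAF_2=f_1f_2^T/c_q+\Gamma_1^{-1}X=0$. Proposition 1 gives an exactly unbiased pair.

Up to a permutation, $T=W^{-1}$ converges to $\operatorname{diag}(T^\circ,0)$. Thus $q+1$ of its eigenvalues tend to one, and the others tend to zero. It remains to show that $\operatorname{Re}(1/y)\to\infty$ for each eigenvalue $y\to0$.

Let $(\xi,\eta)$ be a unit eigenvector. Split $\xi=(\xi_0,\xi_1,\xi_2)$ and $\eta=(\eta_0,\eta_1,\eta_2)$ into blocks of sizes $1,k_1,k_2$. Then
$$y\xi=B_1\xi+A^{-1}\eta,\qquad y\eta=B_2\eta-A^{-1}\xi.\tag{7}$$
Put $g^2=\operatorname{Re}y=\xi^*B_1\xi+\eta^*B_2\eta$. Since $N_i\succ0$,
$$f_1\xi_0+\xi_1=F_1^T\xi=O(g),\qquad f_2\eta_0+X^T\eta_1+\eta_2=F_2^T\eta=O(g).\tag{8}$$

The first coordinates of (7) give $y\xi_0-c_q\eta_0=O(g)$ and $y\eta_0+c_q\xi_0=O(g)$. Hence $\xi_0,\eta_0=O(g)$, and (8) gives $\xi_1=O(g)$. The middle block of the first equation in (7) now gives $\Gamma_1\eta_1=O(g)$. Therefore $X^T\eta_1=O(g)$, and (8) gives $\eta_2=O(g)$. The two remaining blocks satisfy
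$$y\xi_2=\Gamma_2\eta_2=O(\delta g),\qquad y\eta_1=XN_2F_2^T\eta-\Gamma_1\xi_1=O(\delta g).$$
Adding these estimates, we find $|y|=\|y(\xi,\eta)\|=O((|y|+\delta)g)$. Since $y\ne0$, we conclude that $\operatorname{Re}(1/y)=g^2/|y|^2\to\infty$. ∎

**Remark 1.** The case $q=3$ can be checked by hand. Let $A=\operatorname{diag}(1,N,N)$, $H=hh^T$ and $Q=ww^T$, where
$$h=\tfrac12(\sqrt2+1,\ N,\ 0)^T,\qquad w=\tfrac12(\sqrt2-1,\ -1,\ N)^T.$$
The pair is unbiased because $w^TA^{-1}h=0$. As $N\to\infty$,
$$N^{-4}\det(zI+W)\to(z^2+1)\big(1+\tfrac z4\big)^2+\tfrac32z\big(1+\tfrac z4\big)+\tfrac{z^2}{16}=\big(1+\tfrac z2\big)^4.$$
The other two eigenvalues of $W$ are asymptotic to $N^2/4$. The rate thus tends to $2$, whereas $\Lambda_1(A)\to\sqrt3$.

The next bound needs no gap between singular values. Its equality case shows that the gap hypothesis of Theorem 2 cannot be dropped. The constant $\cot(\pi/4q)$ also occurs in the related resolvent estimate of Davies and Simon [14].

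**Proposition 4.** For every nonsingular $A$ and $0\le\varepsilon<1$,
$$\frac{\omega_1}{\sqrt{1-\varepsilon}}\le\Lambda_2(A,\varepsilon)\le\omega_1\cot\frac{\arccos\sqrt\varepsilon}{2q}.$$
For $\varepsilon=0$, the upper bound is attained when $\omega_j=\tan\frac{(2j-1)\pi}{4q}$.

*Proof.* For the lower bound, take $A$ diagonal and $H,Q=((1-\varepsilon)^{-1/2}\pm1)A$. Then $S=(1-\varepsilon)I$, and the eigenvalues of $W$ are $\omega_j/\sqrt{1-\varepsilon}$.

For the upper bound, continuity allows us to assume $Z:=\operatorname{diag}(H,Q)\succ0$. Write
$$W+itI=Z^{1/2}(I+iY(t))Z^{1/2},$$
where $Y(t)$ is Hermitian and increasing in $t$. The eigenvalues of $Y(0)$ are $\pm t_j$, with $t_j$ the singular values of $Q^{-1/2}AH^{-1/2}$. The eigenvalues of $I-S$ are $1/(1+t_j^2)$, so $\arctan t_j\ge\arccos\sqrt\varepsilon$.

The matrix $Y(\omega_1)$ is congruent to one with eigenvalues $\omega_1\pm\omega_j$, so it has at most $q-1$ negative eigenvalues. Hence the continuous argument
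$$\arg\det(W+itI)=\operatorname{tr}\arctan Y(t)$$
is zero at $t=0$ and at least $\arccos\sqrt\varepsilon$ at $t=\omega_1$.

Let $r$ be the rate. A real eigenvalue of $W$ contributes at most $\arctan(t/r)$ to this argument. A pair $x\pm iy$ contributes $\arg(x^2+y^2-t^2+2ixt)\le2\arctan(t/r)$. Therefore $\arccos\sqrt\varepsilon\le2q\arctan(\omega_1/r)$, as claimed.

For the stated $\omega_j$, the even part of $(z+1)^{2q}$ is $\prod_j(z^2+\omega_j^2)$. The ratio of its odd part to its even part is
$$\tanh(2q\operatorname{artanh}z)=\sum_j\frac{h_j^2\,z}{z^2+\omega_j^2},\qquad h_j^2=\frac{1+\omega_j^2}{q}.$$
Thus $H=hh^T$ and $Q=0$ give $\det(zI+W)=(z+1)^{2q}$. The rate is $1=\omega_1\cot(\pi/4q)$. ∎

## VII. Comparative Analysis

### A. Long horizons

The gap hypothesis holds automatically in a standard setting. The rate of TD(0) below is the smallest real part of an eigenvalue of $A$.

**Proposition 5.** Let $P^\pi$ be irreducible, let $D^\beta$ contain its stationary distribution, and suppose that $\Phi e=\mathbf 1$ for some $e$. As $\gamma\to1$, the rates multiplied by $\|e\|^2$ have the following asymptotics.

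| Dynamics | Rate $\times\,\lVert e\rVert^2$ |
|---|---|
| GTD2 and GTD3 | $(1-\gamma)^2$ |
| TD(0) | $1-\gamma$ |
| Best single regularizer | $\sqrt3\,(1-\gamma)$ |
| Best unbiased pair | $c_q(1-\gamma)$ |

*Proof.* Put $h=1-\gamma$. We have $Ae=A^Te=h\Phi^TD^\beta\mathbf 1$, $e^TAe=h$ and $e^TCe=1$. In an orthonormal basis starting with $e/\|e\|$,
$$A=\begin{bmatrix}h/\|e\|^2&O(h)\\O(h)&A'+O(h)\end{bmatrix}.$$
At $\gamma=1$, we have $x^TAx=\frac12\mathbb E[(\phi(s)^Tx-\phi(s')^Tx)^2]$. By irreducibility, this vanishes only on multiples of $e$. Hence $A'+A'^T\succ0$ and $\det A\sim h\det A'/\|e\|^2$.

It follows that $\omega_2$ stays away from zero, while $\omega_1$ and the rate of TD(0) are both asymptotic to $h/\|e\|^2$. Theorems 1 and 2 give the last two rows.

GTD3 has characteristic polynomial $\det(z^2I-zC+A^TA)$. At $\gamma=1$, zero is a simple root, with derivative $-(\det A')^2/\|e\|^2$. All other roots have positive real part because $C\succ0$. The constant term is $(\det A)^2$, so the root near zero is asymptotic to $h^2/\|e\|^2$. For GTD2, replace $A^TA$ by $AA^T$. ∎

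With ten features, $c_{10}\approx2.308$. The second regularizer then improves the best possible rate by about one third.

### B. Sampled iterations and diminishing weights

Algorithm 1 is the stochastic PDGD of $L$. The matrices $H_k,Q_k$ are uniformly bounded and depend only on $k$ and the $k$th sample. For example, they may be $\phi_k\phi_k^T$, $\sigma_k\phi_k\phi_k^T$ or $\sigma_kI$.

> **Algorithm 1: GTD with two regularizers**
>
> Choose $(\theta_0,\lambda_0)$ and step-sizes $\alpha_k=c/(k+k_0)$. For $k=0,1,\dots$:
>
> 1. Draw an independent transition $(s_k,a_k,r_k,s_k')$ under the behavior policy. Let $\rho_k$ be its importance ratio, $\phi_k=\phi(s_k)$ and $\phi_k'=\phi(s_k')$.
> 2. With $\delta_k=\rho_kr_k-(\phi_k-\gamma\rho_k\phi_k')^T\theta_k$, set
> $$\theta_{k+1}=\theta_k+\alpha_k[(\phi_k-\gamma\rho_k\phi_k')\phi_k^T\lambda_k-H_k\theta_k],$$
> $$\lambda_{k+1}=\lambda_k+\alpha_k[\delta_k\phi_k-Q_k\lambda_k].$$

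The next statement is a version of the classical step-size threshold [15]. Let $W_k$ be the matrix $W$ formed from $(\mathbb EH_k,\mathbb EQ_k)$.

**Proposition 6.** Suppose that $W_k\to W$, where $W$ comes from an unbiased pair of rate $r$.

1. If $cr>1/2$ and $W_k\equiv W$, then $\mathbb E\|\theta_k-\theta^*\|^2=O(1/k)$.
2. If $cr<1/2$ and $\alpha_k\|W_k\|<1$ for all $k$, then $k\,\mathbb E\|\theta_k-\theta^*\|^2$ is unbounded for almost every initial point.

The proof is given in the Appendix. With a vanishing weight, GTD4 and GTD5 therefore have the same threshold as the algorithm to which they reduce. In the setting of Proposition 5, this threshold is asymptotic to $\|e\|^2/(2(1-\gamma)^2)$. The infimum of the thresholds over all unbiased pairs is asymptotic to $\|e\|^2/(2c_q(1-\gamma))$.

## VIII. Conclusion

A second convex regularizer can accelerate GTD without moving its solution. When one singular value is much smaller than the rest, it raises the optimal rate from $\sqrt3\,\omega_1$ to $c_q\omega_1$, and $c_q$ increases to $3\pi/4$.

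The optimal designs use the singular value decomposition of $A$, and their clustered eigenvalues make them sensitive to perturbation. They describe the limits of regularization and are not model-free algorithms. We have not determined the exact value of $\Lambda_2$ for positive bias or for a fixed gap.

## Appendix: Proof of Proposition 6

We use two classical results.

- *Chung's lemma* [15]: If $u_k\ge0$ and $u_{k+1}\le(1-p/k)u_k+O(k^{-1-s})$ for large $k$, with $p>s>0$, then $u_k=O(k^{-s})$.
- *Inertia theorem* [16]: If a real matrix $N$ has no eigenvalue on the imaginary axis, there is a symmetric $Z$ with $N^TZ+ZN\succ0$. The number of positive eigenvalues of $Z$ equals the number of eigenvalues of $N$ in the right half-plane.

*Statement 1.* The error $x_k$ from the equilibrium satisfies
$$x_{k+1}=(I-\alpha_kW)x_k+\alpha_k\zeta_k,$$
where $\zeta_k$ is a martingale difference with conditional second moment $O(1+\|x_k\|^2)$. Choose $\mu\in(1/(2c),r)$. The inertia theorem for $W-\mu I$ gives $Z\succ0$, and $u_k=\mathbb E[x_k^TZx_k]$ satisfies
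$$u_{k+1}\le(1-2\mu\alpha_k+O(\alpha_k^2))u_k+O(\alpha_k^2).$$
Chung's lemma gives $u_k=O(1/k)$.

*Statement 2.* The mean iterate is an affine function of the initial point. Hence the initial points with $\mathbb E\theta_k-\theta^*=O(k^{-1/2})$ form an affine subspace or the empty set. By Jensen's inequality, it suffices to show that this set is not the whole space.

Suppose that it is, and put $J=[I\ \ 0]$. Every solution of $x_{k+1}=(I-\alpha_kW_k)x_k$ then has $Jx_k=O(k^{-1/2})$. Since $A$ is nonsingular, $(W,J)$ is observable. By pole placement, there is a matrix $F$ such that all eigenvalues of $W+FJ$ have real part greater than $2/c$. Write
$$x_{k+1}=(I-\alpha_k(W_k+FJ))x_k+\alpha_kFJx_k.$$
In a suitable Euclidean norm, this gives $|x_{k+1}|\le(1-1/k)|x_k|+O(k^{-3/2})$ for large $k$. Thus every solution has $x_k=O(k^{-1/2})$.

Now choose $\mu\in(r,1/(2c))$ different from the real parts of the eigenvalues of $W$. The inertia theorem for $\mu I-W$ gives a matrix $Z$ with a positive eigenvalue. Since $W_k\to W$, there is $k_1$ such that every solution satisfies
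$$x_{k+1}^TZx_{k+1}\ge(1-2\mu\alpha_k)\,x_k^TZx_k,\qquad 2\mu\alpha_k<1,\qquad k\ge k_1.$$
All the matrices $I-\alpha_kW_k$ are invertible, so some solution has $x_{k_1}^TZx_{k_1}>0$. For this solution, $\|x_k\|^2$ is at least a positive multiple of $k^{-2c\mu}$. Since $2c\mu<1$, this is a contradiction. ∎
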